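# Hard Random Task Graphs from the Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random task graphs are useful for comparing heuristics only when they are not easy. Canon, El Sayah and Héam found uniform DAGs to be easy and suggested constraining, among other properties, their length. We study how much difficulty this constraint creates for unit tasks on identical processors. Take $n$ tasks in $k$ layers of mean size $w=n/k$, drawn either uniformly or by the layer-by-layer method with edge probability $1/2$. For $\log^5 n\le k\le n^{1-\varepsilon}$ and a suitable number of processors close to $4\log_2 w$, some schedule meets the load bound with high probability. Under the planted clique hypothesis, no polynomial-time heuristic comes within $O(k/\log^4 n)$ time units of it with probability bounded away from zero. Conversely, for every length and number of processors, an exact algorithm has generic time $n^{O(1)}w^{O(\log w)}$. If planted cliques on $N$ vertices cannot be detected in time $N^{o(\log N)}$, this exponent has the optimal order whenever $k\ge\log^5n$ and $w=2^{\omega(\sqrt{\log n})}$. The lower bounds take $k$ to be a nondecreasing, efficiently computable function of $n$.

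## 1 Introduction

An experiment on scheduling heuristics is only as informative as its instances. Uniform generation protects the experiment from bias, but it offers no protection from triviality. Neither does NP-hardness, since a generator may never produce the instances built by a reduction.

Canon, El Sayah and Héam [1] examined this issue for Directed Acyclic Graphs (DAGs) of unit tasks. They showed that a uniform DAG is long and thin, and inferred a sub-exponential generic time complexity. As a remedy, they called for uniform generation under constraints such as a prescribed length and a unitary mass. It is not obvious that the remedy works. With wide layers and dense edges, running the layers one after another is already close to optimal, and one may expect an efficient algorithm to close the remaining gap.

We show that, under the planted clique hypothesis, none does. This holds for uniform DAGs of length $k$ and for the layer-by-layer method of [1] with edge probability $1/2$. It requires $\log^5n\le k\le n^{1-\varepsilon}$, with $k$ nondecreasing and efficiently computable, which includes the choice $k\approx\sqrt n$ used in [1]. It also requires a specific, logarithmic number of processors. The generators are not modified, and nothing is planted in their output.

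The difficulty comes from the boundaries between layers. To keep all processors busy there, a schedule must run the last tasks of one layer together with the first tasks of the next, so it must find two sets with no edge between them. With about $4\log_2(n/k)$ processors, such sets exist, but only just. We prove that every nearly optimal schedule reveals a nearly extremal pair of them, and that finding such a pair suffices to detect planted cliques.

We also bound how hard these instances can be. An exact algorithm has quasi-polynomial generic time for all lengths and all numbers of processors, and polynomial generic time when $n/k\le2^{O(\sqrt{\log n})}$. Under a quantitative form of the hypothesis, this threshold cannot be raised.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 analyzes the generated DAGs and their optimal schedules. Section 5 derives the consequences for algorithms. The longer proofs are in the appendices.

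## 2 Related Work

### 2.1 Random Task Graphs

Layer-by-layer methods underlie the STG benchmark [2] and are compared with other generators in [1, 3]. Counting labeled DAGs through their layers is classical [4] and leads to uniform samplers [5].

The closest work is [1]. It proves that the absolute mass of a uniform DAG, which is the largest number of vertices in consecutive layers of size at least two, is below $\log^4n$ with high probability. Its complexity bound then comes from cutting the instance at the layers of size one. We do not use this decomposition, which needs care because the vertex of such a layer need not succeed all vertices of earlier layers.

For a single-machine problem with random bipartite precedence constraints, Schulz and Uhan [6] show that all feasible schedules are nearly optimal, and they bound integrality gaps. We know of no earlier hardness reduction whose target is the output of a standard task graph generator.

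### 2.2 Worst-Case Complexity

The problem $P|p_j=1,prec|C_{\max}$ is NP-hard [7]. The idea that filling a time slot can encode a clique is due to Lenstra and Rinnooy Kan [8]. Layered instances in which consecutive layers can barely overlap appear in Svensson's inapproximability result [9].

A polynomial algorithm for three processors was announced recently [10], and Jansen [11] obtains time $n^{O(q^2)}$ for $q\le n$ processors. Our upper bound concerns random instances only, but its exponent does not depend on $q$.

### 2.3 Cliques in Random Graphs

Karp [12] asked for large cliques in unplanted random graphs, and the planted problem goes back to Jerrum [13] and Kučera [14]. Perkins and Wang [15] prove lower bounds against local and low-degree algorithms for balanced independent sets in sparse random bipartite graphs. These sets are the sparse analogue of our holes.

Our reduction borrows two ideas. The first is that planting a solution reweights a random graph by its number of solutions. Juels and Peinado [16] use this to transfer hardness from the unplanted problem to the planted one, and we use it in the other direction. The second is amplification by embedding an instance in a larger one, due to Hirahara and Shimizu [17, 18].

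## 3 Background

Logarithms are in base 2. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. Inequalities are claimed for $n$ large enough.

### 3.1 Directed Acyclic Graphs

The *depth* of a vertex is the number of vertices on a longest path ending at it. The *layer* $X_i$ is the set of vertices of depth $i$, and the *length* $k$ is the number of layers. We write $x_i=|X_i|$ and $S_i=x_1+\dots+x_i$. The *shape* is $(x_1,\dots,x_k)$ and the *mean shape* is $w=n/k$. The mass is *unitary* when no layer has size one.

A *hole at boundary $i$* is a pair $(A,B)$ with $A\subseteq X_i$, $B\subseteq X_{i+1}$ and no edge from $A$ to $B$. Its *size* is $(|A|,|B|)$.

### 3.2 Scheduling

A *schedule* on $q$ processors maps each task $v$ to a slot $\tau(v)\in\{1,2,\dots\}$. Each slot receives at most $q$ tasks, and $\tau(u)<\tau(v)$ for every edge $(u,v)$. The *makespan* is the last slot used, and $\mathrm{OPT}$ is its minimum value. The *error* of a schedule is its makespan minus $\mathrm{OPT}$. Running the layers one after another gives
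$$\lceil n/q\rceil\le\mathrm{OPT}\le\sum_i\lceil x_i/q\rceil<n/q+k, \tag{1}$$
so an error below $k$ is always easy to achieve.

For any schedule, the sets
$$A_{i,t}=\{u\in X_i:\tau(u)\ge t\},\qquad B_{i,t}=\{v\in X_{i+1}:\tau(v)\le t\}$$
form a hole. The schedule *exhibits* a hole of size $(a,a')$ at boundary $i$ if $|A_{i,t}|\ge a$ and $|B_{i,t}|\ge a'$ for some $t$.

A *heuristic* is a possibly randomized algorithm that returns a schedule. An exact algorithm has *generic time* $\mathcal T(n)$ if it halts within $\mathcal T(n)$ steps w.h.p. Interrupting it at that point and falling back on (1) gives a heuristic with zero error w.h.p. Lower bounds for heuristics therefore apply to generic time.

Bounds on times and errors are assumed computable in time polynomial in $n$. Algorithms may draw uniform integers, which fair bits simulate with exponentially small error.

### 3.3 Generation Methods

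The *uniform method* draws uniformly among the DAGs of length $k$ on $\{1,\dots,n\}$.

The *layer-by-layer method* is the variant of [1] with probability $1/2$. It puts one vertex in each layer and assigns the other $n-k$ to independent uniform layers. Each vertex outside $X_1$ receives a uniform parent in the preceding layer. Every other edge from an earlier to a later layer is present with probability $1/2$.

Both methods can be run in three steps.

1. Draw the layers.
2. For each pair $(u,v)$ with $u$ in an earlier layer than $v$, independently insert a *base edge* with probability $1/2$.
3. For each $v\notin X_1$, independently add edges from the preceding layer. The layer-by-layer method adds the edge from a uniform parent. The uniform method adds edges from a uniform nonempty subset of that layer if $v$ has no base edge from it, and adds nothing otherwise.

The last step only adds edges, so every hole of the DAG is a hole of its base edges.

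The number of DAGs with shape $x$ is $n!\,2^{n^2/2}\,W(x)$, where
$$W(x)=W_0(x)\prod_{i=2}^k(1-2^{-x_{i-1}})^{x_i},\qquad W_0(x)=\prod_{i=1}^k\frac{2^{-x_i^2/2}}{x_i!}. \tag{2}$$
Indeed, there are $(n^2-\sum x_i^2)/2$ pairs in distinct layers, and the only constraint is that each vertex outside $X_1$ has a predecessor in the preceding layer. Step 1 of the uniform method thus takes polynomial time: draw the shape by dynamic programming over the triples $(i,S_i,x_i)$, and then assign the labels uniformly.

### 3.4 Planted Cliques

Let $G(N,\frac12,\kappa)$ be the random graph $G(N,\frac12)$ with a clique added on $\kappa$ uniformly chosen vertices. An algorithm *detects $\delta$-cliques* if, for all large $N$, it accepts $G(N,\frac12,\lceil N^\delta\rceil)$ with probability at least $2/3$ and accepts $G(N,\frac12)$ with probability at most $1/3$. We consider two hypotheses.

- **PC.** For some $\delta\in(0,\frac12)$, no randomized polynomial-time algorithm detects $\delta$-cliques.
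- **SPC.** For some $\delta\in(0,\frac12)$, no randomized algorithm detects $\delta$-cliques in time $N^{o(\log N)}$.

The first is the usual planted clique hypothesis. The second is the Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein and Schramm [19]. Since some fine-grained hypotheses have lately been refuted (see for instance [20]), we give the cost of our reduction explicitly, so that it can be combined with any lower bound for planted cliques.

## 4 Analysis of the Generation Methods

All statements in this section are unconditional and hold for both methods.

### 4.1 Regularity

Let $s=\lceil4\log(2w)+2\sqrt{\log n}\,\rceil$.

**Definition 1.** A DAG is *regular* if $s\le w/12$ and:

- (R1) $0.7w\le x_i\le1.3w$ for every $i$;
- (R2) any $u\in X_i$ and $v\in X_{i+2}$ are joined by at least $s$ paths through $X_{i+1}$;
- (R3) there is no hole of size $(s,s)$.

A regular DAG has unitary mass. By (R2) and induction, each vertex reaches every vertex that lies two or more layers later, along edges between consecutive layers. Only consecutive layers can thus overlap in time.

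The next result is proved in Appendix B.

**Proposition 2.** *If $w\ge400\log n$, the generated DAG is regular w.h.p.*

### 4.2 Optimal Makespan

A length $k=k(n)$ is *admissible* if it is nondecreasing, computable in time polynomial in $n$, and satisfies
$$k\ge\log^5n\qquad\text{and}\qquad\log n=o(\log^2w).$$
The last condition says that $w=2^{\omega(\sqrt{\log n})}$. It holds when $k\le n^{1-\varepsilon}$, and it implies the assumption of Proposition 2.

Let $h$ be the largest integer with $12h2^{h/2}\le w$. By maximality,
$$12h2^{h/2}\le w\le18h2^{h/2}. \tag{3}$$
**From here to the end of Section 5.2, the length is admissible and the number of processors is**
$$q=2h=4\log w-4\log\log w+O(1).$$

The *head* and the *tail* of a layer consist of its $\lceil w/3\rceil$ smallest and largest labels. They are disjoint under (R1). Appendix B proves the following.

**Proposition 3.** *W.h.p., for all $i<k$ and $1\le a<q$, there is a hole of size $(a,q-a)$ between the tail of $X_i$ and the head of $X_{i+1}$.*

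**Theorem 4.** *For an admissible length and $q=2h$, w.h.p. $\mathrm{OPT}=\lceil n/q\rceil$.*

*Proof.* For each $i<k$ with $r_i=S_i\bmod q\ne0$, take a hole $(A_i,B_i)$ of size $(r_i,q-r_i)$ from Proposition 3. List the tasks layer after layer, with $B_{i-1}$ at the start of $X_i$ and $A_i$ at its end. Cut the list into consecutive groups of $q$ tasks, the last one possibly smaller. Each group lies in one layer or equals some $A_i\cup B_i$, so it contains no edge. All edges go forward in the list. The groups are therefore the slots of a schedule. ∎

### 4.3 Structure of Nearly Optimal Schedules

The schedule above uses a nearly balanced hole whenever $S_i\bmod q$ is close to $h$. A heuristic could try to avoid these holes by leaving processors idle, which shifts all later boundaries. We show that this is expensive, even when the idle times are chosen with full knowledge of the DAG.

Let $b=b(n)$ be an integer with $1\le b\le q/100$. A hole is *$b$-large* if its size is
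$$(h-j,\ h+j-2b)\quad\text{for some integer }0\le j\le\sqrt{bq}.$$
Both sides then have between $4h/5$ and $6h/5$ vertices. Set
$$L=\begin{cases}1&\text{for the layer-by-layer method,}\\9q^2&\text{for the uniform method,}\end{cases}\qquad g_b=2^{-15}\Big(\frac bq\Big)^2\frac kL .$$
The parameter $L$ is a number of layers after which $S_i\bmod q$ is nearly uniform. Admissibility implies that $g_b\to\infty$.

**Theorem 5.** *For an admissible length, $q=2h$ and $1\le b\le q/100$, w.h.p. every schedule with error at most $g_b$ exhibits a $b$-large hole.*

The proof is in Appendix B.

## 5 Impact on Scheduling Algorithms

### 5.1 HEFT

With unit tasks, HEFT [21] sorts the tasks by decreasing *rank*, the number of vertices on a longest path starting at the task. It inserts each task in the earliest non-full slot after its predecessors. We break ties by label. Theorem 5 gives a lower bound that needs no hypothesis.

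**Proposition 6.** *For an admissible length and $q=2h$, the error of HEFT is w.h.p. $\Omega(k)$ with the layer-by-layer method and $\Omega(k/\log^2w)$ with the uniform method.*

*Proof.* Condition on layers satisfying (R1). With probability at least $1-n2^{-0.7w}$, every vertex outside $X_k$ has a successor in the next layer. HEFT then coincides with the procedure that inserts the tasks layer after layer, in the order of their labels. In this procedure, the slots of $X_i$ are independent of the edges entering $X_{i+1}$.

Let $a=\lceil4h/5\rceil=(1.6+o(1))\log w$, and let $U_i$ consist of the $a$ latest tasks of $X_i$, with ties broken by label. If a $b$-large hole is exhibited at boundary $i$, then at least $a$ vertices of $X_{i+1}$ have no base edge from $U_i$. This has probability at most
$$(2w)^a2^{-a^2}=2^{-(0.96+o(1))\log^2w}=o(1/n).$$
Hence w.h.p. no $b$-large hole is exhibited. Apply Theorem 5 with $b=\lfloor q/100\rfloor$. ∎

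### 5.2 Arbitrary Heuristics

HEFT fails because it does not look for holes. The following reduction, proved in Appendix C, covers heuristics that do.

**Theorem 7.** *Fix either method, an admissible length, $q=2h$, and constants $\eta>0$ and $\delta\in(0,\frac12)$. Let $1\le b(n)\le q/100$ be computable in time polynomial in $n$. Suppose that a heuristic runs in time $\mathcal T(n)$ and, for all large $n$, has error at most $g_b$ with probability at least $\eta$. Then $\delta$-cliques on $N$ vertices can be detected in time*
$$n^{O(1)}\,w^{48b}\,\mathcal T(n),$$
*where $n$ is the least integer with $n/k(n)\ge N$. For this $n$, one has $N\le w<N+1$.*

Our main result follows.

**Theorem 8.** *Let the length be admissible and $q=2h$. No heuristic achieves either of the following with probability bounded away from zero.*

1. *Assuming PC and $k\le n^{1-\varepsilon}$ for a constant $\varepsilon>0$: polynomial time, with error $O(k/\log^2n)$ for the layer-by-layer method or $O(k/\log^4n)$ for the uniform method.*
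2. *Assuming SPC: time $w^{o(\log w)}$, with error $o(k)$ for the layer-by-layer method or $o(k/\log^2w)$ for the uniform method.*

*Proof.* In the first case, $q\le4\log n$, so the error is at most $g_b$ for a large enough constant $b$. Since $n\le w^{1/\varepsilon}$, the algorithm of Theorem 7 runs in time polynomial in $N$.

In the second case, the error bound $f(n)$ is $o(k/L)$. The least positive integer $b$ with $g_b\ge f(n)$ is then $o(q)$. By admissibility, $n^{O(1)}=w^{o(\log w)}$. The algorithm of Theorem 7 therefore runs in time $N^{o(\log N)}$. ∎

For the layer-by-layer method, the second bound matches (1). Under SPC, no heuristic running in time $w^{o(\log w)}$ improves on the trivial error bound by more than a constant factor.

The generator envisaged in [1] would also fix properties such as the number of edges or the width. These properties partition the DAGs of length $k$ into classes, and the uniform method is a mixture of the uniform distributions on these classes. Theorem 8 thus also excludes a heuristic that succeeds with constant probability on classes making up a constant fraction of the DAGs. It says nothing about atypical classes, such as sparse ones.

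### 5.3 Exact Algorithms

The scarcity of large holes also limits the number of ways in which two layers can overlap. Appendix D turns this into a dynamic program.

**Theorem 9.** *There is a deterministic exact algorithm with the following property. For either method and any length $1\le k\le n$, w.h.p. the generated DAG is scheduled in time $n^{O(1)}w^{O(\log w)}$, simultaneously for all numbers of processors. The implied constants are absolute.*

The generic time is thus polynomial when $w\le2^{O(\sqrt{\log n})}$. For admissible lengths, $w^{\log w}$ dominates every polynomial in $n$. Under SPC, Theorems 8 and 9 then show that the generic complexity, with the number of processors as part of the input, is $w^{O(\log w)}$ and not $w^{o(\log w)}$.

## 6 Conclusion

Under the planted clique hypothesis, a single constraint on the length makes uniform DAGs hard to schedule optimally, and the layer-by-layer method has the same property. For admissible lengths and $2h$ processors, the optimal makespan is also known w.h.p. The error of a heuristic can then be measured without solving the instance.

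These results have limits. The errors are additive, and by (1) the relative error of the trivial schedule tends to zero in the hard regime. The constants are not optimized and give no information on graphs with a hundred tasks. The lower bounds cover one number of processors for each size, and only lengths of at least $\log^5n$.

The most interesting remaining case is that of a prescribed, linear number of edges. Holes can then have linear size, as in [15]. It is open whether this yields a constant relative error or an exponential generic complexity.

## Appendix A. Probabilistic Properties of the Shape

We first show that all layers have about the same size.

**Lemma 10.** *For both methods and any $1\le k\le n$, w.h.p. $|x_i-w|\le w/4+20\log n$ for all $i$. The same holds for a shape drawn with probability proportional to $W_0$.*

*Proof.* In the layer-by-layer method, $x_i-1$ is binomial with mean $w-1$. For $\lambda=w/4+20\log n$, Bernstein's inequality gives
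$$\mathbb P(|x_i-w|\ge\lambda)\le2\exp\Big(-\frac{\lambda^2}{2w+2\lambda/3}\Big)\le2e^{-\lambda/9}\le2n^{-3}.$$

For the uniform method, let $d=\lceil3\log n\rceil+4$. Consider a shape whose largest entry $x_i$ and smallest entry $x_j$ differ by at least $d$. Decrease $x_i$ by one and then increase $x_j$ by one, obtaining a shape $x'$. Then
$$\frac{W_0(x')}{W_0(x)}=2^{x_i-x_j-1}\frac{x_i}{x_j+1}\ge2^{d-1}.$$
The first operation multiplies the product $W/W_0$ in (2) by at least $(1-2^{1-x_i})^{x_i}\ge1/4$, because no entry exceeds $x_i$. The second multiplies it by at least $1/2$. Hence $W(x')\ge2^{d-4}W(x)$.

Each $x'$ comes from at most $k^2$ shapes $x$. Under either $W$ or $W_0$, the shapes considered therefore have total probability at most $k^22^{4-d}\le1/n$. In every other shape, $|x_i-w|<d$ for all $i$. ∎

We now turn to the residues $S_i\bmod q$, for an admissible length and $q=2h$. On shapes satisfying (R1), the ratio $W/W_0$ lies between $1-n2^{-0.7w}$ and 1. By Lemma 10, the laws proportional to $W$ and to $W_0$ are then at total variation distance $o(1)$. To prove that the shape of the uniform method has a property w.h.p., we may thus draw it from $W_0$. In the layer-by-layer method, the probability of a shape is proportional to $\prod_i1/(x_i-1)!$. Both weights are products over the layers.

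Split the first $2LK$ layers into $K=\lfloor k/(2L)\rfloor$ groups of $2L$ consecutive layers. In each group, pair the $\ell$-th layer with the $(L+\ell)$-th, for $1\le\ell\le L$. Let $\mathcal F$ record the total size of each pair and the sizes of the unpaired layers. The *checkpoints* are the boundaries $i_c=(2c-1)L$, for $1\le c\le K$.

**Lemma 11.** *Draw the shape from $W_0$ for the uniform method, and from its own law for the layer-by-layer method. W.h.p. $\mathcal F$ is such that, conditionally on $\mathcal F$, the residues $S_{i_c}\bmod q$ are independent and take each value with probability at least $1/(2q)$.*

*Proof.* By Lemma 10, w.h.p. every pair has total size $\sigma\ge w$. Since the weights are products, the pairs are split independently given $\mathcal F$. Each $S_{i_c}$ is a constant plus the sizes of the first layers of the $L$ pairs of group $c$. This proves independence.

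Let $y$ be the size of the first layer of a pair. For an integer $\nu$ with $1\le|\nu|\le q/2$, let $\phi(\nu)$ be the modulus of the characteristic function of $y$ at $2\pi\nu/q$. We use the bounds $0\le\cos(\pi\nu/q)\le1-2\nu^2/q^2$.

In the layer-by-layer method, $y-1$ is binomial with parameters $\sigma-2\ge2q^2$ and $1/2$. Hence $\phi(\nu)=\cos(\pi\nu/q)^{\sigma-2}\le e^{-4\nu^2}$.

Under $W_0$, the weight of $y$ is proportional to $2^{-(y-\sigma/2)^2}\binom\sigma y$. Normalize the weight of $y_0=\lfloor\sigma/2\rfloor$ to 1. The weight of $y_0+1$ is then at least $1/3$. The total weight is at most $\sum_{\ell\in\mathbb Z}2^{-\ell^2}<3$ if $\sigma$ is even, and at most $\sum_{\ell\in\mathbb Z}2^{-\ell(\ell-1)}<3$ if $\sigma$ is odd. So $y_0$ and $y_0+1$ each have probability at least $1/9$, and
$$\phi(\nu)\le\tfrac79+\tfrac29\cos(\pi\nu/q)\le e^{-4\nu^2/(9q^2)}.$$

In both cases, the product of the $L$ moduli in a group is at most $e^{-4\nu^2}$. By Fourier inversion modulo $q$, each residue has probability at least
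$$\frac1q\Big(1-2\sum_{\nu\ge1}e^{-4\nu^2}\Big)\ge\frac1{2q}.\qquad∎$$

## Appendix B. Probabilistic Properties of Holes

We use two standard inequalities [22, Chapter 2].

- *Chernoff's bound.* A sum of independent Bernoulli variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Janson's inequality.* Keep each element of a finite set independently. Given a family of subsets, let $\mu$ be the expected number that are entirely kept. Let $\bar\Delta$ be the expected number of ordered pairs of intersecting subsets, equal or not, that are both entirely kept. Then no subset is entirely kept with probability at most $\exp(-\mu^2/\bar\Delta)$.

*Proof of Proposition 2.* For $w\ge400\log n$, we have $s\le w/12$, and Lemma 10 gives (R1). Condition on such layers.

The number of two-edge base paths from $u\in X_i$ to $v\in X_{i+2}$ is binomial with mean at least $0.175w\ge2s$. It is below $s$ with probability at most $e^{-w/50}\le n^{-8}$. This gives (R2).

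Since $s\ge4\log(2w)$ and $s^2\ge4\log n$, the expected number of holes of size $(s,s)$ is at most
$$k(2w)^{2s}2^{-s^2}\le n2^{-s^2/2}\le1/n.$$
This gives (R3). ∎

*Proof of Proposition 3.* Condition on layers satisfying (R1), and fix $i$ and $a$. Let $a'=q-a$ and $z=\lceil w/3\rceil$. By (3), $q/z\le2^{-q/4-1}$.

First suppose that the edges from $X_i$ to $X_{i+1}$ are independent with probability $1/2$, and apply Janson's inequality to the non-edges. Two uniform $a$-subsets of a $z$-set share at least $\alpha$ elements with probability at most $\binom a\alpha(q/z)^\alpha$. Two candidate holes that share $\alpha$ and $\beta$ vertices on the two sides share $\alpha\beta\le(\alpha+\beta)^2/4$ pairs. Hence
$$\frac{\bar\Delta}{\mu^2}\le\sum_{\alpha,\beta\ge1}\binom a\alpha\binom{a'}\beta\Big(\frac qz\Big)^{\alpha+\beta}2^{\alpha\beta}\le\sum_{\ell=2}^q\binom q\ell2^{-\ell(q-\ell)/4}\,2^{-\ell}.$$
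For $\ell<q$, put $\ell'=\min(\ell,q-\ell)\ge1$. Then
$$\binom q\ell2^{-\ell(q-\ell)/4}\le(q2^{-q/8})^{\ell'}\le q2^{-q/8}.$$
The term $\ell=q$ equals $2^{-q}$. Thus $\bar\Delta/\mu^2\le q2^{-q/8}=w^{-1/2+o(1)}$, and the hole is missing with probability at most $\exp(-w^{1/3})$.

We now account for step 3 of the generation. Let $U$ be the set of predecessors in $X_i$ of a vertex of $X_{i+1}$. Relative to a uniform subset, its law has density $2|U|/x_i$ in the layer-by-layer method, and $\mathbf 1_{U\ne\emptyset}/(1-2^{-x_i})$ in the uniform method. Both densities have second moment at most $1+1/x_i$. These sets are independent, so the density of the whole bipartite graph has second moment at most $(1+1/x_i)^{x_{i+1}}\le e^2$.

By the Cauchy–Schwarz inequality, the hole is missing with probability at most $e\cdot\exp(-w^{1/3}/2)$. Since $\log n=o(\log^2w)$, a union bound over $i$ and $a$ completes the proof. ∎

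We can now show that idle time does not help to avoid large holes.

*Proof of Theorem 5.* Let
$$p=\tfrac12\sqrt{b/q},\qquad J=\lfloor p^2K/1024\rfloor=\lfloor2^{-12}bK/q\rfloor.$$
A *shift* is an integer sequence $0\le\iota_1\le\dots\le\iota_K\le J$. Checkpoint $c$ is *critical* for a shift if
$$S_{i_c}+b\iota_c\equiv h-j\pmod q\quad\text{for some integer }0\le j\le\sqrt{bq}.$$

*Every shift has many critical checkpoints.* Fix a shift and condition on $\mathcal F$ as in Lemma 11. The checkpoints are critical independently, each with probability at least $p$. Fewer than $pK/2$ of them are critical with probability at most $e^{-pK/8}$. The number of shifts is
$$\binom{J+K}J=\sum_\ell\binom J\ell\binom K\ell\le\sum_\ell\frac{(JK)^\ell}{(\ell!)^2}\le e^{2\sqrt{JK}}\le e^{pK/16}.$$
Admissibility gives $pK\to\infty$. So w.h.p. every shift has at least $pK/2>J$ critical checkpoints. Assume this from now on, together with regularity and $\mathrm{OPT}=\lceil n/q\rceil$.

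*Every good schedule defines a shift.* Take a schedule with error at most $g_b$. Give slot $t$ the *cells* $(t-1)q+1,\dots,tq$, and let its tasks occupy the first of them. Since $g_b\ge1$ and $K\ge k/(4L)$, the number $I$ of idle cells up to the makespan satisfies
$$I<(g_b+1)q\le2g_bq\le2^{-12}b^2K/q.$$
Hence $\lfloor I/b\rfloor\le J$. Let $I_c$ be the number of idle cells before the $S_{i_c}$-th occupied cell, and let $t_c$ be the slot of that cell. Then $\iota_c=\lfloor I_c/b\rfloor$ is a shift.

The slots $t_c$ are distinct, because each layer has more than $q$ tasks. At most $J$ slots have $b$ or more idle cells. There is therefore a critical checkpoint $c$ whose slot $t=t_c$ has $d<b$ idle cells.

*This checkpoint gives a hole.* Put $i=i_c$ and write $S_i+I_c=(t-1)q+r$ with $1\le r\le q$. Since $c$ is critical and $0\le I_c-b\iota_c<b$, we have $h-j\le r<h-j+b$ for some integer $0\le j\le\sqrt{bq}$.

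Exactly $S_i-r$ tasks run before slot $t$. So at least $r\ge h-j$ tasks of the first $i$ layers run in slot $t$ or later. Exactly $S_i+q-r-d$ tasks run in slot $t$ or earlier. At least $q-r-d\ge h+j-2b$ of them lie beyond the first $i$ layers.

Both sets are nonempty, and no path leads from the first to the second. In a regular DAG, each vertex reaches all vertices two or more layers later. The first set thus lies in $X_i$ and the second in $X_{i+1}$. They are $A_{i,t}$ and $B_{i,t}$, so the schedule exhibits a $b$-large hole. ∎

## Appendix C. Reduction from Planted Clique

The reduction hides a few vertices of the clique at a boundary, where they form a $b$-large hole. Such holes are so rare that a heuristic which finds one has a noticeable chance of finding the hidden one.

**Lemma 12.** *Let $(a,a')$ be the size of a $b$-large hole, and let $x,x'\le2w$. Then*
$$\binom xa\binom{x'}{a'}2^{-aa'}\le w^{34b}.$$

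*Proof.* By (3) and $a,a'\ge4h/5$, both $ex/a$ and $ex'/a'$ are at most $45e\,2^{h/2}\le2^{7+h/2}$. Moreover, $a+a'=2(h-b)$ and
$$aa'=(h-b)^2-(j-b)^2\ge(h-b)^2-2bh.$$
The logarithm of the left-hand side of the claim is therefore at most
$$(h-b)(14+h)-(h-b)^2+2bh\le h(14+3b)\le17bh\le34b\log w.\qquad∎$$

The next lemma is an instance of the embedding technique of [17, 18]. We include a proof for the parameters that we need.

**Lemma 13.** *Let $\kappa=\lceil N^\delta\rceil$ and $N'=\kappa+M(N-\kappa)$ for an integer $M\ge1$. Suppose that an algorithm $\mathcal R$ outputs the planted clique of $G(N',\frac12,\kappa)$ with probability at least $\rho\ge2e^{-M/32}$. Then $\delta$-cliques on $N$ vertices can be detected with $\lceil16/\rho\rceil$ calls to $\mathcal R$, each with overhead polynomial in $N'$.*

*Proof.* Given $G$, each call adds $N'-N$ new vertices with independent edges of probability $1/2$, permutes all vertices uniformly, and runs $\mathcal R$. We accept if some call returns a $\kappa$-clique of $G$. The graph $G(N,\frac12)$ contains such a clique with probability $o(1)$.

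In the planted case, we may assume by symmetry that the clique is $C=\{1,\dots,\kappa\}$. Call $G$ *bad* if one call recovers $C$ with probability below $\rho/4$. Let $\beta$ be the probability that $G$ is bad, and suppose that $\beta\ge1/4$.

Let $\Gamma$ be the extended graph before the permutation, and let $\psi(\Gamma)$ be the probability of recovering $C$ given $\Gamma$. Then $\mathbb E\psi\ge\rho$. Split the vertices outside $C$ into $M$ consecutive blocks of size $N-\kappa$. Together with $C$, the blocks induce independent, identically distributed graphs $G_1=G,G_2,\dots,G_M$. Let $\Phi$ be the fraction of them that are bad. By Chernoff's bound, $\mathbb P(\Phi<\beta/2)\le e^{-M/32}\le\rho/2$.

Both $\psi$ and the law of $\Gamma$ are invariant under permutations of the blocks. Hence
$$\frac{\beta\rho}4>\mathbb E[\psi\,\mathbf 1_{G\text{ bad}}]=\mathbb E[\psi\,\Phi]\ge\frac\beta2\Big(\rho-\frac\rho2\Big)=\frac{\beta\rho}4,$$
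a contradiction. So $\beta<1/4$, and we accept with probability at least $\frac34(1-e^{-4})>\frac23$. ∎

*Proof of Theorem 7.* Since $k$ is nondecreasing, $n/k(n)$ grows by at most 1 when $n$ grows by 1. Thus $N\le w<N+1$. Let $\kappa=\lceil N^\delta\rceil$ and $M=\lceil\kappa/h\rceil$. Then
$$N'=\kappa+M(N-\kappa)=(1+o(1))\,\kappa w/h.$$
In particular, $w=o(N')$ and $N'\le w^{3/2}$.

On a graph $\Gamma$ with $N'$ vertices, the algorithm $\mathcal R$ proceeds as follows.

1. Draw the layers as in the generation method, and fail if (R1) does not hold. Draw uniform integers $1\le i<k$ and $0\le j\le\sqrt{bq}$. Put $a=h-j$ and $a'=h+j-2b$.
2. Identify $X_i\cup X_{i+1}$ with the first $x_i+x_{i+1}$ vertices of $\Gamma$. For $u\in X_i$ and $v\in X_{i+1}$, make $(u,v)$ a base edge exactly when $uv$ is *not* an edge of $\Gamma$. Draw the other base edges and complete the DAG as in Section 3.3.
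3. Run the heuristic. If its schedule exhibits a hole of size $(a,a')$ at boundary $i$, select a hole $(A,B)$ of exactly this size by a fixed rule. Otherwise fail.
4. Output $A\cup B$ together with all its common neighbors in $\Gamma$ outside $X_i\cup X_{i+1}$.

*Without a clique.* Let $\xi$ be the outcome of step 1, and let $Y$ be the bipartite graph of base edges at boundary $i$. Step 3 depends on $\Gamma$ only through $Y$. Let $F_\xi(Y;A,B)$ be the probability that it selects $(A,B)$. This probability is zero unless $(A,B)$ is a hole of $Y$. With $Y$ uniform, put
$$\pi_\xi=\sum_{A,B}\mathbb E_Y F_\xi(Y;A,B),$$
and put $\pi_\xi=0$ if step 1 fails. When $Y$ is uniform, the DAG is generated exactly as in the method, independently of $i$ and $j$. By Theorem 5 and Proposition 2,
$$\mathbb E_\xi\,\pi_\xi\ge\frac{\eta-o(1)}{kq}. \tag{4}$$

*With a clique.* Now let $\Gamma$ have law $G(N',\frac12,\kappa)$, with clique $C$. Fix an outcome $\xi$ that does not fail. Let $A^*=C\cap X_i$ and $B^*=C\cap X_{i+1}$, and let $\mathcal E$ be the event that $|A^*|=a$ and $|B^*|=a'$. Put $y=x_i+x_{i+1}\le2.6w$. Revealing the membership of these $y$ vertices one at a time gives
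$$\mathbb P(\mathcal E)\ge\binom{x_i}a\binom{x_{i+1}}{a'}\Big(\frac{\kappa-q}{N'}\Big)^{a+a'}\Big(1-\frac\kappa{N'-y}\Big)^y.$$
Here $x_i/a$ and $x_{i+1}/a'$ are at least $0.7w/(1.2h)$. Both $(\kappa-q)/N'$ and $\kappa/(N'-y)$ equal $(1+o(1))h/w$. Using $\binom xa\ge(x/a)^a$, we obtain
$$\mathbb P(\mathcal E)\ge2^{-2h}e^{-3h}\ge w^{-14}. \tag{5}$$

Given $\mathcal E$, the pair $(A^*,B^*)$ is uniform, and $Y$ is uniform among the graphs in which this pair is a hole. Since $F_\xi$ vanishes on pairs that are not holes, Lemma 12 gives
$$\mathbb P\big((A,B)=(A^*,B^*)\mid\mathcal E\big)=\frac{\sum_{A,B}2^{aa'}\,\mathbb E_YF_\xi(Y;A,B)}{\binom{x_i}a\binom{x_{i+1}}{a'}}\ge\pi_\xi\,w^{-34b}. \tag{6}$$

When $(A,B)=(A^*,B^*)$, the output contains $C$. Steps 1 to 3 read no edge of $\Gamma$ with an endpoint outside $X_i\cup X_{i+1}$. Conditionally on $C$ and on these steps, the output therefore contains a vertex outside $C$ with probability at most
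$$N'2^{-(a+a')}\le w^{3/2}2^{-8h/5}=o(1).$$

Combining this with (4), (5) and (6), and using $kq=o(n)$, we find that $\mathcal R$ outputs $C$ with probability at least $\rho=w^{-48b}/n$.

*Amplification.* We have $\log(1/\rho)=O(\log^2N)$, whereas $M\ge N^{\delta-o(1)}$. Lemma 13 therefore applies. Each of its $\lceil16/\rho\rceil$ calls takes time $\mathcal T(n)+n^{O(1)}$. ∎

## Appendix D. An Exact Algorithm

We may assume that $q\le n$. The main step is deterministic.

**Lemma 14.** *A regular DAG can be scheduled optimally on any number of processors in time $n^{O(1)}w^{O(s)}$.*

*Proof.* For $1\le i<k$, a *cut* $\gamma_i$ consists of:

- an integer $t_i\in[1,n]$;
- fewer than $s$ *fixed* tasks of $X_i$, each with a slot in $(t_i,t_i+4w]$;
- fewer than $s$ *fixed* tasks of $X_{i+1}$, each with a slot in $(t_i-4w,t_i]$.

An assignment of slots *agrees* with $\gamma_i$ if it gives the fixed tasks their slots, the other tasks of $X_i$ slots at most $t_i$, and the other tasks of $X_{i+1}$ slots greater than $t_i$. The cuts $\gamma_0$ and $\gamma_k$ fix no task, and have $t_0=0$ and $t_k\in[1,n]$. There are at most $n\,w^{O(s)}$ cuts for each $i$.

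Given $\gamma_{i-1}$ and $\gamma_i$, *period $i$* is the interval $(t_{i-1},t_i]$. Its *guests* are the tasks of $X_{i-1}$ fixed by $\gamma_{i-1}$ and the tasks of $X_{i+1}$ fixed by $\gamma_i$. The two cuts are *compatible* if $t_{i-1}<t_i$, all guests have their slots in period $i$, and the tasks of $X_i$ can be given slots that:

- agree with both cuts;
- respect all edges between $X_i$ and the guests;
- leave at most $q$ tasks, guests included, in each slot of period $i$.

The first two conditions give each task of $X_i$ a set of allowed slots. Compatibility is thus a bipartite matching problem with capacities. The algorithm searches for a sequence $\gamma_0,\dots,\gamma_k$ in which consecutive cuts are compatible and $t_k$ is minimum. This is a reachability computation, and it takes the stated time. It remains to prove that the minimum is $\mathrm{OPT}$.

*A sequence gives a schedule of makespan at most $t_k$.* Combine the assignments found for the layers. A task of $X_i$ either lies in period $i$ or is a guest of the adjacent period in which it lies. The capacity of every slot is therefore respected.

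Consider an edge $(u,v)$ from $X_i$ to $X_{i+1}$. If $\gamma_i$ fixes $v$, the edge was checked in period $i$. If $\gamma_i$ fixes $u$, it was checked in period $i+1$. Otherwise $\tau(u)\le t_i<\tau(v)$. By (R2), all longer edges are implied by edges between consecutive layers.

*An optimal schedule gives a sequence with $t_k=\mathrm{OPT}$.* An optimal schedule has no empty slot before its end. Set $t_0=0$ and $t_k=\mathrm{OPT}$. For $1\le i<k$, let $t_i+1$ be the slot of the $s$-th earliest task of $X_{i+1}$.

Fewer than $s$ tasks of $X_{i+1}$ run by slot $t_i$. Fewer than $s$ tasks of $X_i$ run after slot $t_i$, since otherwise $(A_{i,t_i+1},B_{i,t_i+1})$ would violate (R3). Let $\gamma_i$ fix these two sets of tasks at their slots. Since $x_i\ge2s$, some task of $X_i$ is fixed by neither adjacent cut. Hence $t_{i-1}<t_i$.

Let $v\in X_i$. If $i\ge3$, then $v$ has at least $s$ predecessors in $X_{i-1}$ by (R2). One of them runs after slot $t_{i-2}$, so $\tau(v)>t_{i-2}$. If $i\le k-2$, then $v$ precedes every task of $X_{i+2}$. One of them runs in slot $t_{i+1}+1$, so $\tau(v)\le t_{i+1}$.

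Each task of $X_i$ therefore runs in period $i-1$, $i$ or $i+1$, so the guests lie in their periods. Each period contains tasks of at most three layers, and thus has at most $3.9w$ slots. The $\gamma_i$ are therefore cuts, and the schedule itself shows that consecutive ones are compatible. ∎

*Proof of Theorem 9.* The algorithm first tests regularity, which takes time $n^{O(1)}w^{O(s)}$ when (R1) is checked first. If the DAG is regular and $w\ge400\log n$, it applies Lemma 14.

Otherwise it uses the classical dynamic program over the sets of tasks that are closed under predecessors (see [23]). One slot leads from such a set $U$ to a superset $U'$ if $|U'\setminus U|\le q$ and all predecessors of $U'\setminus U$ lie in $U$. A shortest path from the empty set to the set of all tasks is an optimal schedule. The closed sets correspond to the antichains through their maximal elements, so the time is polynomial in $n$ and in the number of antichains.

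Since $2\sqrt{\log n}\,\log w\le\log n+\log^2w$, we have $w^{O(s)}\le n^{O(1)}w^{O(\log w)}$. If $w\ge400\log n$, the result follows from Proposition 2 and Lemma 14.

If $w<400\log n$, then by Lemma 10, w.h.p. every layer has at most $520\log n$ vertices. Condition on such layers, and consider two vertices with at least $8\log n$ vertices in the layers strictly between them. They have no two-edge base path with probability at most $(3/4)^{8\log n}\le n^{-3}$. So w.h.p. all such pairs are comparable. When the vertices are listed layer after layer, every antichain then lies among $O(\log n)$ consecutive vertices. There are thus $n^{O(1)}$ antichains, and the dynamic program takes polynomial time.

None of these events depends on the number of processors. ∎
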